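\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Risk-Sensitive Scheduling of Finite-Buffer Queues on a Shared Channel:\\ When Are Threshold Policies Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study several clients that share one wireless channel. Arrivals are Poisson, buffers are finite, and transmissions are exponential and preemptive. Transmitting costs power, deliveries earn rewards, and overflows are penalized; there are no holding costs. The objective is the long-run risk-sensitive cost with parameter $\gamma\ge0$.

For every $\gamma\ge 0$ we show that a threshold policy is optimal for all buffer sizes, rates and costs if and only if there is one client, or there are two clients with one power level each. In the latter case, if both clients are worth serving, a monotone switching curve is optimal. The curve moves monotonically with the transmission cost when $\gamma=0$, but need not do so for any $\gamma>0$. In larger systems every pattern of transmissions occurs. Given any $A\subseteq\{1,\dots,B\}$, we construct systems in which a client with buffer size $B$, when all other buffers are full, must be served exactly at the queue lengths in $A$. Two clients suffice if one has several power levels, and $B+3$ clients suffice with one level each. For $\gamma>0$ these systems can be chosen so that their risk-neutral optimum is a threshold policy.
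\end{abstract}

\section{Introduction}
This paper concerns the risk-sensitive control of a one-hop wireless network in which several clients compete for the channel. An operator who fears jamming, or who distrusts the channel model, can guard against unfavorable trajectories by minimizing the growth rate of
\begin{align*}
\mathbb{E}\,e^{\gamma\,\mathrm{Cost}(T)},
\end{align*}
where $\mathrm{Cost}(T)$ is the cost accumulated by time $T$ and $\gamma>0$ measures aversion to risk. One would like to know whether the resulting policies keep the simple threshold form familiar from risk-neutral control of queues.

Singh, Guo and Modiano~\cite{sgm} studied this question for a single client with a finite buffer. Their two structural conclusions are that a threshold policy is optimal, and that the threshold does not decrease when transmission becomes more expensive. They left two extensions open: several clients on one channel, and several power levels. We determine how far the threshold structure extends in both directions. We use their continuous-time model, which has Poisson arrivals, exponential transmission times, power costs, delivery rewards and loss penalties, and no holding costs. The results are as follows.

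\begin{itemize}
\item For two clients with one power level each, a threshold policy is optimal for every $\gamma\ge0$ and all parameter values (Theorem~\ref{th:two}). No symmetry, load condition or asymptotic regime is needed.
\item Suppose both of these clients are worth serving. If $\gamma=0$, raising a client's transmission cost can only shrink the set of states in which it is served. For every $\gamma>0$ this monotonicity can fail (Theorem~\ref{th:cost}).
\item With enough power levels for a second client, or with enough single-level clients, the queue lengths at which a client is served when all other buffers are full can form any prescribed set. This can happen at a given $\gamma>0$ in a system whose risk-neutral optimum simply gives that client the lowest priority (Theorem~\ref{th:any}).
\item One more client, or one more power level, already makes Theorem~\ref{th:two} false. This gives the complete list of numbers of clients and levels for which a threshold policy is always optimal (Theorem~\ref{th:class}).
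\end{itemize}

Section~\ref{sec:pw} reviews related results. Section~\ref{sec:model} sets up the problem and its optimality equation. Section~\ref{sec:two} treats two clients, and Section~\ref{sec:more} treats more clients or power levels. Section~\ref{sec:end} lists some remaining questions.

\section{Past Works}\label{sec:pw}
Risk-sensitive Markov decision processes go back to~\cite{hm}; the long-run criterion is surveyed in~\cite{bb}. For several interacting queues, the risk-sensitive results known to us are asymptotic. The paper~\cite{ads} relates overflow control with large buffers to a differential game, and~\cite{ags} proves that a priority rule is asymptotically optimal for a multiclass queue when the cost weights are large enough.

Exact structure is classical for risk-neutral costs. Examples are two queues in tandem~\cite{rvw}, two interacting stations~\cite{hajek}, and two unequal servers~\cite{lk}; see~\cite{koole} for a unified treatment. The closest result to ours is due to Kim and Van Oyen~\cite{kvo}. For two classes with finite buffers, holding costs and rejection costs, they prove that a monotone switching curve is optimal provided that delaying a job is always cheaper than rejecting one. They give numerical evidence that the structure can fail without this proviso. The case $\gamma=0$ of Theorem~\ref{th:two} is essentially their result, and our contribution there is the case $\gamma>0$. Our counterexamples involve no holding costs. For many classes with finite buffers,~\cite{nm} develops index heuristics and~\cite{as} gives a policy that is optimal in the heavy-traffic limit.

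The usual proofs of such structure propagate linear inequalities, such as supermodularity, through value iteration. They rely on the fact that averaging preserves these inequalities. Risk sensitivity replaces averages by logarithms of averages of exponentials, which do not preserve them. For instance, $\log(e^{x_1}+e^{x_2})$ is strictly submodular although both exponents are linear. We therefore work directly with the stationary equation. We borrow two classical ideas from other areas: the crossing argument for level sets of harmonic functions on planar graphs, used in proofs of Tutte's embedding theorem~\cite{tutte}, and comparison by summation for monotone difference schemes~\cite{cm}.

\section{Multiple Client Scheduling Problem}\label{sec:model}
We write $[m,n]=\{m,\dots,n\}$, $|x|=\sum_i x_i$, and $D_iF(x)=F(x)-F(x-e_i)$, where $e_i$ is the $i$-th unit vector. Also $s^\pm=\max(\pm s,0)$.

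\emph{Continuous Time Model} Client $i\in[1,N]$ has a buffer of size $B_i\ge1$, fed by an independent Poisson process of rate $\lambda_i>0$. The vector of queue lengths $Q(t)$ lies in $X=\prod_i[0,B_i]$. The client has $K_i\ge 1$ power levels. At level $k$, transmissions complete at rate $\mu_{ik}>0$ and cost $C_{ik}\ge0$ per unit time. We drop the index $k$ when $K_i=1$. A delivery earns $R_i\ge0$, and an arrival to a full buffer is lost at a penalty $L_i\ge0$.

At each time the channel is idle or serves one backlogged client at one level, and the choice may be changed at any time. Let $\mathrm{Cost}(T)$ be the power cost plus the penalties minus the rewards up to time $T$. A policy is optimal if, from every initial state, it minimizes
\begin{align}\label{cost}
\limsup_{T\to\infty}\frac1{\gamma T}\log\mathbb{E}\,e^{\gamma\,\mathrm{Cost}(T)}
\end{align}
over all non-anticipating policies. For $\gamma=0$,~\eqref{cost} means the long-run average expected cost. The analysis in~\cite{sgm} passes to an embedded discrete-time chain. We stay in continuous time and do not use its results.

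\begin{definition}
A stationary policy is a map from states to actions. It is a \emph{threshold policy} if, whenever it serves client $i$ at a state $x$ with $x_i<B_i$, it also serves client $i$ at $x+e_i$.
\end{definition}
Thus the threshold of a client may depend arbitrarily on the other queues, and the power levels are unrestricted.

\emph{Optimality Equation} Put $\phi(p)=(e^{\gamma p}-1)/\gamma$, with $\phi(p)=p$ if $\gamma=0$. Define the continuous, strictly increasing functions
\begin{align*}
f_i(p)=\lambda_i\phi(p-R_i),\qquad G_i(p)=\max_k\{-\mu_{ik}\phi(-p)-C_{ik}\},
\end{align*}
and let $\ell_i=R_i+L_i$ and $m_i=G_i(\ell_i)$. Call client $i$ \emph{profitable} if $m_i>0$.

We extend each $V:X\to\mathbb{R}$ to $\mathbb{Z}_+^N$ by truncating every $x_i$ at $B_i$ and adding $\sum_iL_i(x_i-B_i)^+$. For $x_i\ge1$ set
\begin{align*}
P_i(x)=D_iV(x)+R_i,\qquad u_i(x)=G_i(P_i(x)).
\end{align*}
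Then $P_i=\ell_i$ when $x_i>B_i$, and $P_i(x+e_k)=P_i(x)$ when $k\ne i$ and $x_k=B_k$. The optimality equation for non-idling policies is
\begin{align}\label{hjb}
g=\sum_if_i(P_i(x+e_i))-M(x),\quad x\in X,\qquad M(x)=\max_{i:\,x_i\ge1}u_i(x),\quad M(0)=0.
\end{align}
Let $x\in X$ with $x_i\ge1$. Subtracting~\eqref{hjb} at $x$ and at $x-e_i$ gives
\begin{align}\label{diff}
M(x)-M(x-e_i)=\sum_k\big[f_k(P_k(x+e_k))-f_k(P_k(x+e_k-e_i))\big].
\end{align}
Since $D_iP_k=D_kP_i$, we have two sign rules.
\begin{itemize}
\item[(S1)] The $k$-th term of~\eqref{diff} has the sign of $P_i(x+e_k)-P_i(x)$.
\item[(S2)] If $(x-e_i)_k\ge1$, then $u_k(x)-u_k(x-e_i)$ has the sign of $P_i(x)-P_i(x-e_k)$.
\end{itemize}
Call $x$ a \emph{peak} of $P_i$ if $P_i(x+e_k)\le P_i(x)$ for all $k$, and $P_i(x-e_k)<P_i(x)$ for all $k$ with $(x-e_i)_k\ge1$.

\begin{lemma}\label{lem:basic}
Suppose that all clients are profitable.
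\begin{itemize}
\item[(a)] Equation~\eqref{hjb} has exactly one solution $(g,V)$ with $V(0)=0$.
\item[(b)] $P_i$ has no peak, and $0<u_i(x)<m_i$ and $0<P_i(x)<\ell_i$ for all $x\in X$ with $x_i\ge1$.
\item[(c)] The solution is continuous in the rates, the costs and $\gamma\ge0$.
\item[(d)] The optimal cost is $g$. A stationary policy is optimal if and only if its client and level attain $M(x)$ at every $x\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Existence follows by policy improvement~\cite{hm}. Let $\gamma>0$ and $W=e^{\gamma V}$. For a stationary policy $\pi$, replace $M(x)$ in~\eqref{hjb} by the term of the action $\pi(x)$, which is $0$ for idling. Multiplying the right side by $\gamma W(x)$ gives $(A_\pi W)(x)$, where $A_\pi$ is a matrix with nonnegative off-diagonal entries. It is irreducible if $\pi$ is non-idling. Choose a non-idling $\pi$ with the least Perron root $\gamma g$, and let $W$ be its positive eigenvector. If $\pi$ failed to attain $M$ at some state, changing it there would strictly lower the Perron root. Hence~\eqref{hjb} holds. For $\gamma=0$ use average costs and relative value functions in the same way.

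Let $(g',V')$ be another solution. At a maximizer $x$ of $V-V'$ we have $P_k(x+e_k)\le P_k'(x+e_k)$ and $M(x)\ge M'(x)$, so $g\le g'$. By symmetry $g=g'$. The inequalities are then equalities, so each $x+e_k\in X$ is also a maximizer. Thus the full state maximizes $V-V'$. By symmetry it also minimizes it, and $V=V'$.

(b) Suppose that $u_*=\min_{i,x}u_i(x)\le0$. Choose a minimizing pair $(i,x)$ with $|x|$ largest. Then $P_i(x+e_k)\ge P_i(x)$ for all $k$. The inequality is strict for $k=i$, by the choice of $x$ if $x_i<B_i$, and because $m_i>0$ otherwise. So $M(x)>M(x-e_i)$ by (S1). Let $k$ attain $M(x)$. If $k=i$, then $M(x)=u_*\le M(x-e_i)$. If $k\ne i$, then (S2) gives $M(x)\le u_k(x-e_i)\le M(x-e_i)$. Both are contradictions. Hence $u_i>0$, and so $P_i>0$.

At a peak, (S1) gives $M(x)\le M(x-e_i)$. This is impossible for $x=e_i$, since $u_i>0$. Otherwise let $k$ attain $M(x-e_i)$. Then (S2) gives $M(x)\ge u_k(x)>M(x-e_i)$. So there is no peak. If $\max P_i\ge\ell_i$ on $X$, a maximizer with $|x|$ smallest would be a peak. Hence $P_i<\ell_i$.

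(c) By (b) the solutions are locally bounded in the parameters. Every limit point solves the limiting equation, whose solution is unique.

(d) Since $M\ge0$, idling is never better than attaining $M$. Under any policy, $\exp\{\gamma(\mathrm{Cost}(t)-gt+V(Q(t)))\}$ is therefore a submartingale, and it is a martingale if the policy attains $M$. For $\gamma=0$ the same holds for $\mathrm{Cost}(t)-gt+V(Q(t))$. This proves the first claim and sufficiency.

Conversely, let $\pi$ be stationary and optimal. The full state is reachable from every state, so the states reachable from it form a closed irreducible class $Y$. On $Y$ we have $A_\pi W\ge\gamma gW$. A strict inequality anywhere in $Y$ would make the Perron root on $Y$ exceed $\gamma g$, contradicting optimality. For $\gamma=0$, average over the stationary law instead. So $\pi$ attains $M$ on $Y$ and does not idle at its nonzero states. Hence $0\in Y$, and $Y=X$.
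\end{proof}

\emph{Unprofitable Clients} In a general system, solve~\eqref{hjb} for the profitable clients and add $L_ix_i$ to $V$ for every other client. Such a client then has $u_i\equiv m_i\le0$, and~\eqref{hjb} holds with $M^+$ in place of $M$ and a shifted $g$. By the proof of (d), it is optimal never to serve these clients and to schedule the rest optimally. If they all have $m_i<0$, every optimal stationary policy does so on the states where their buffers are full.

In particular, for $N=1$ it is optimal to transmit whenever possible if $m_1>0$, and never otherwise. Both are threshold policies.

\section{Structure of the Optimal Policy for Two Clients}\label{sec:two}
In this section $N=2$ and $K_1=K_2=1$. In the lemmas both clients are profitable. We will show that $u_1-u_2$, after multiplication by a suitable positive function, is monotone in each queue length. We begin with the two edges of $X$ on which a buffer is full.

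\begin{lemma}\label{lem:edge}
$P_1(n,B_2)$ is non-decreasing in $n\in[1,B_1]$, and $P_2(B_1,n)$ is non-decreasing in $n\in[1,B_2]$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $P_1$. Suppose that $P_1(n,B_2)>t>P_1(n+1,B_2)$ with $1\le n<B_1$. Consider the nearest-neighbor grid $\Gamma=[1,B_1+1]\times[0,B_2]$. Let $\Gamma_+$ be the component of $\{P_1>t\}$ containing $(n,B_2)$, and $\Gamma_-$ the component of $\{P_1<t\}$ containing $(n+1,B_2)$.

The set $\Gamma_+$ meets the right side $x_1=B_1+1$. Otherwise a maximizer of $P_1$ on $\Gamma_+$ with $|x|$ smallest would be a peak.

The set $\Gamma_-$ meets the left side $x_1=1$. Otherwise take a minimizer $x$ of $P_1$ on $\Gamma_-$ with $|x|$ smallest. Since $t<\ell_1$, we have $2\le x_1\le B_1$. Also $P_1(x+e_k)\ge P_1(x)$ for both $k$, so $M(x)\ge M(x-e_1)$ by (S1). Let $k$ attain $M(x)$. Then $x-e_k\in\Gamma$ and $P_1(x-e_k)>P_1(x)$. Now (S2) gives $M(x)<u_k(x-e_1)\le M(x-e_1)$, a contradiction.

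We obtain disjoint grid paths from $(n,B_2)$ to the right side and from $(n+1,B_2)$ to the left side. Their endpoints alternate around the boundary of the rectangle, which is impossible in the plane.
\end{proof}

Next we define the multiplier. Let $m=\min(m_1,m_2)$ and
\begin{align*}
\nu_i=\mu_i-\gamma(C_i+m),\qquad z_i=\frac{\mu_ie^{-\gamma R_i}}{\nu_i},\qquad \alpha_i=\lambda_iz_i,\qquad\beta=\lambda_1+\lambda_2+\gamma(g+m).
\end{align*}
Since $m\le m_i$, we have $\nu_i\ge\mu_ie^{-\gamma\ell_i}>0$. Put
\begin{align*}
U(x)=e^{\gamma V(x)}z_1^{-x_1}z_2^{-x_2},\qquad I_i=U\cdot(u_i-m),\qquad I=U\cdot(M-m).
\end{align*}
The \emph{weighted differential} is $S=I_1-I_2=U\cdot(u_1-u_2)$ for $x_1,x_2\ge1$. We set $S=0$ on the two axes. On $\Omega=[1,B_1]\times[1,B_2]$, serving client 1 is optimal exactly when $S\ge0$. The point of this weighting is that $S$ satisfies an equation with constant coefficients in which $V$ no longer appears.

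\begin{lemma}\label{lem:closed}
We have $\beta\ge\alpha_1+\alpha_2$, and for $x\in\Omega$,
\begin{align}\label{closed}
\beta S(x)+\nu_1S^+(x)-\nu_2S^-(x)=\alpha_1S(x+e_1)+\alpha_2S(x+e_2)+\nu_1S^+(x-e_1)-\nu_2S^-(x-e_2).
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal{A}F(x)=\alpha_1F(x+e_1)+\alpha_2F(x+e_2)-\beta F(x)$. Suppose first that $\gamma>0$. We have $U(x-e_i)/U(x)=\mu_ie^{-\gamma P_i(x)}/\nu_i=1-\gamma(u_i(x)-m)/\nu_i$. This identity, and~\eqref{hjb} multiplied by $\gamma U$, give
\begin{align}\label{gauge}
\nu_iD_iU=\gamma I_i\quad\text{for }x_i\ge1,\qquad \mathcal{A}U=\gamma I\quad\text{on }X.
\end{align}
The operators $\mathcal{A},D_1,D_2$ commute. Hence on $\Omega$,
\begin{align}\label{comm}
\mathcal{A}I_i=\nu_iD_iI,\qquad \nu_1D_1I_2=\nu_2D_2I_1.
\end{align}
If $\gamma=0$, then $U=1$, $\mathcal{A}$ annihilates constants, $\mathcal{A}V=g+M$, and $I_i-\mu_iD_iV$ is constant. So~\eqref{comm} holds in this case too.

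On $X$ we have $I=I_2+S^+$ when $x_2\ge1$, and $I=I_1+S^-$ when $x_1\ge1$. Therefore
\begin{align*}
\mathcal{A}S=\nu_1D_1(I_2+S^+)-\nu_2D_2(I_1+S^-)=\nu_1D_1S^+-\nu_2D_2S^-,
\end{align*}
which is~\eqref{closed}.

If $\gamma=0$, then $\beta=\alpha_1+\alpha_2$. If $\gamma>0$, let $x$ minimize $U$ on $X$. Then $U(x+e_i)\ge U(x)$; when $x_i=B_i$ this follows from~\eqref{gauge} and $m_i\ge m$. Also~\eqref{gauge} gives $u_i(x)\le m$ whenever $x_i\ge1$, so $I(x)\le0$. Thus $(\alpha_1+\alpha_2-\beta)U(x)\le\mathcal{A}U(x)\le0$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $F$ and $\tilde F$ satisfy~\eqref{closed} on a finite set $\Omega'$. Suppose that for each $x\in\Omega'$,
\begin{align*}
F\le\tilde F\ \text{ at }x+e_1\text{ and }x+e_2,\qquad F^+\le\tilde F^+\ \text{ at }x-e_1,\qquad F^-\ge\tilde F^-\ \text{ at }x-e_2,
\end{align*}
whenever the point named lies outside $\Omega'$. Then $F\le\tilde F$ on $\Omega'$.
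\end{lemma}
\begin{proof}
Put $\Delta=F-\tilde F$, $\Delta_1=F^+-\tilde F^+$ and $\Delta_2=\tilde F^--F^-$. Suppose that $Y=\{x\in\Omega':\Delta(x)>0\}$ is nonempty. On $Y$ we have $\Delta_1,\Delta_2\ge0$. For $x\in Y$, each of $\Delta(x+e_i)$ and $\Delta_i(x-e_i)$ is nonpositive unless its argument lies in $Y$. Subtract the two equations and sum over $Y$. The $\nu_i$ terms on the right total at most those on the left, so
\begin{align*}
\beta\sum_{x\in Y}\Delta(x)\le\sum_{i=1}^2\alpha_i\sum_{x\in Y}\Delta(x+e_i)<(\alpha_1+\alpha_2)\sum_{x\in Y}\Delta(x).
\end{align*}
The last inequality is strict because a leftmost point of $Y$ does not lie in $Y+e_1$. This contradicts Lemma~\ref{lem:closed}.
\end{proof}

\begin{theorem}[Optimality of a Switching Curve]\label{th:two}
For two clients with one power level each, a threshold policy is optimal for every $\gamma\ge0$ and all buffer sizes, rates and costs. If both clients are profitable, there is a non-decreasing function $\tau:[1,B_2]\to[1,B_1+1]$ for which the following non-idling policy is optimal: when both clients are backlogged, serve client 1 if and only if $x_1\ge\tau(x_2)$.
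\end{theorem}
\begin{proof}
If a client is unprofitable, the problem reduces to a single client. Otherwise it suffices to show that $S$ is non-decreasing in $x_1$ and non-increasing in $x_2$ on $\Omega$. This statement is unchanged by relabeling the clients, so assume $m=m_2$. Just outside $\Omega$ we then have
\begin{align*}
S(n,B_2+1)=I_1(n,B_2),\qquad S(B_1+1,n)=a\,U(B_1,n)\big(m_1-u_2(B_1,n)\big),
\end{align*}
where $a=e^{\gamma L_1}/z_1\ge1$. These values have four properties.
\begin{itemize}
\item[(i)] $S(B_1+1,n)\ge S(B_1,n)$. This holds because $a\ge1$, $m_1>u_1$ and $m_1\ge m_2>u_2$.
\item[(ii)] $S(n,B_2+1)$ is non-decreasing in $n\in[1,B_1]$. For $\gamma=0$ this is Lemma~\ref{lem:edge}. For $\gamma>0$ that lemma shows that $U(\cdot,B_2)$ is log-convex, hence convex, and $I_1=\nu_1D_1U/\gamma$.
\item[(iii)] $S(n,B_2+1)\le S(n,B_2)$. This holds because $I_2<0$ on $\Omega$.
\item[(iv)] $S(B_1+1,n)$ is non-increasing in $n\in[1,B_2]$. Indeed, $U(B_1,n)$ and $m_1-u_2(B_1,n)$ are positive. The first is non-increasing because $I_2<0$, and the second by Lemma~\ref{lem:edge}.
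\end{itemize}
Apply Lemma~\ref{lem:comp} to $F=S$ and $\tilde F=S(\cdot+e_1)$ on $[1,B_1-1]\times[1,B_2]$. The conditions on the right and top sides are (i) and (ii). On the left side $F^+=0$, and on the bottom side both functions vanish. Hence $S$ is non-decreasing in $x_1$.

Apply it again to $F=S(\cdot+e_2)$ and $\tilde F=S$ on $[1,B_1]\times[1,B_2-1]$. The conditions on the top and right sides are (iii) and (iv). On the bottom side $\tilde F^-=0$, and on the left side both functions vanish. Hence $S$ is non-increasing in $x_2$.
\end{proof}

We turn to the dependence of the curve on the transmission cost. Here the risk-neutral and risk-sensitive problems differ.

\begin{theorem}[Dependence on the Transmission Cost]\label{th:cost}
Consider two clients with one power level each, and vary $C_2$ over values for which both are profitable.
\begin{itemize}
\item[(a)] If $\gamma=0$, the set of states in which serving client 2 is optimal can only shrink as $C_2$ increases.
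\item[(b)] For every $\gamma>0$ there are a system with $(B_1,B_2)=(2,1)$ and costs $C_2<C_2'$ with the following property. At the state $(1,1)$, the only optimal action is to serve client 1 under $C_2$, and to serve client 2 under $C_2'$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix a switching-curve policy $\pi$, and let $\pi(x)$ be the client it serves. Its relative value function is affine in $C_2$. Form $u_i$ from this function and put $v_i=-\partial u_i/\partial C_2$. Then $v_1=0$ for $x_1>B_1$, and $v_2=1$ for $x_2>B_2$. Differentiating the analogue of~\eqref{diff} for $\pi$ gives
\begin{align*}
\sum_k\lambda_k\big(v_i(x+e_k)-v_i(x)\big)=\mu_i\big(v_{\pi(x)}(x)-v_{\pi(x-e_i)}(x-e_i)\big),
\end{align*}
where the last term is $0$ if $x=e_i$. If $\pi(x)=j\ne i$, then also $\pi(x-e_i)=j$, and the right side equals $\mu_j(v_i(x)-v_i(x-e_j))$. So whichever client is served, $v_i(x)$ is a weighted average of other values of $v_1,v_2$ and $0$, with positive weight on $v_i(x+e_i)$. An extreme value outside $[0,1]$ would propagate to $x_i=B_i+1$, which is impossible. Hence $0\le v_i\le1$.

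By Lemma~\ref{lem:basic} and Theorem~\ref{th:two}, the optimal $u_i(x)$ is continuous in $C_2$ and always equals one of these finitely many affine functions. Its slopes therefore lie between $-1$ and $0$. Since $\partial m_2/\partial C_2=-1$, the boundary values $S(n,B_2+1)=u_1(n,B_2)-m_2$ and $S(B_1+1,n)=m_1-u_2(B_1,n)$ are non-decreasing in $C_2$. For $\gamma=0$ the coefficients of~\eqref{closed} do not depend on $C_2$. Lemma~\ref{lem:comp} now shows that $S$ is non-decreasing in $C_2$ on $\Omega$.

(b) By rescaling the costs we may take $\gamma=1$. For small $\epsilon>0$ let $R_1=R_2=C_1=0$ and
\begin{align*}
\lambda_1=\epsilon,\quad\mu_1=1,\quad e^{L_1}=\frac1{20\epsilon},\qquad\lambda_2=\frac1{2\epsilon},\quad\mu_2=2,\quad e^{L_2}=2,\quad C_2=1-m,
\end{align*}
with $m\in\{1/2,4/5\}$. Then $m_2=m$. Write $p_n=P_1(n,1)$ and $q_n=L_2-P_2(n,1)>0$. Thus $u_1(n,1)=1-e^{-p_n}$, $u_2(n,1)=m+1-e^{q_n}$ and $P_1(n,0)=p_n+q_n-q_{n-1}$. For $n\in[0,2]$, equation~\eqref{diff} gives
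\begin{align}
M(n,1)-M(n,0)&=\epsilon e^{p_{n+1}}\big(1-e^{q_{n+1}-q_n}\big)+(1-e^{-q_n})/\epsilon,\label{ex1}\\
M(n,1)-M(0,1)&=\epsilon\big(e^{p_{n+1}}-e^{p_1}\big).\label{ex2}
\end{align}
We have $0\le M\le1$ and $\epsilon e^{P_1}\le1/20$. So~\eqref{ex1} gives first $q_n=O(\epsilon)$, and then $q_n/\epsilon=M(n,1)-M(n,0)+O(\epsilon)$. In particular $M(0,1)=m-\epsilon m+O(\epsilon^2)$.

By~\eqref{ex2}, $M(n,1)\le m+1/20<1$, so $p_1$ and $p_2$ stay bounded. Then $M(2,1)\to m+1/20$. Since $u_2<m$, it follows that $e^{p_2}\to1/(19/20-m)$. Moreover,
\begin{align}\label{ex3}
M(1,1)=m+\epsilon\big(e^{p_2}-e^{p_1}-m\big)+O(\epsilon^2).
\end{align}
Let $\Theta=1/(19/20-m)-1/(1-m)-m$. Suppose that serving client 1 is optimal at $(1,1)$ along a sequence $\epsilon\to0$. Then $e^{p_1}\to1/(1-m)$ and $M(1,1)-M(1,0)=O(\epsilon)$, so $q_1=O(\epsilon^2)$. Thus $M(1,1)\ge u_2(1,1)=m-O(\epsilon^2)$, and~\eqref{ex3} gives $\Theta\ge0$. Suppose instead that serving client 2 is optimal along such a sequence. Then $M(1,1)<m$ and $e^{p_1}<1/(1-m)$, and~\eqref{ex3} gives $\Theta\le0$.

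Finally, $\Theta=13/15$ when $C_2=1/5$, and $\Theta=-5/18$ when $C_2=1/2$. This proves the claim for small $\epsilon$.
\end{proof}

\section{Structure with More Clients or Power Levels}\label{sec:more}
We now construct systems in which all clients are profitable, one \emph{tagged} client has a buffer of size $B$, and all other buffers have size one.

\begin{definition}
Let $A\subseteq[1,B]$. Consider the states in which the tagged client holds $n\in[1,B]$ packets and all other buffers are full. The system \emph{has pattern $A$} if, at these states, the tagged client's $u_i$ is strictly above the largest other $u_k$ when $n\in A$, and strictly below it when $n\notin A$.
\end{definition}

By Lemma~\ref{lem:basic}, every optimal stationary policy then serves the tagged client at these states exactly when $n\in A$. The states are recurrent under such a policy, and the pattern survives small changes of the parameters. We first show how to turn a risk-neutral example into one whose pattern appears only with risk aversion.

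\begin{lemma}\label{lem:transfer}
Suppose that a system has pattern $A$ at risk level $0$, and let $\gamma>0$. Then there is a system with the same $N,B_i,K_i$ that has pattern $A$ at risk level $\gamma$, and whose risk-neutral optimal stationary policies serve the tagged client exactly when it is the only backlogged client.
\end{lemma}
\begin{proof}
Multiply all $C_{ik},R_i,L_i$ by $s>0$. At risk level $\gamma$ this is equivalent to the original system at level $s\gamma$. By Lemma~\ref{lem:basic}(c) it has pattern $A$ for small $s$. Next, for each untagged client, make the simultaneous substitution
\begin{align*}
(\mu_{ik},\,R_i,\,C_{ik})\ \mapsto\ \big(2\mu_{ik},\ R_i+\gamma^{-1}\log2,\ C_{ik}+\mu_{ik}/\gamma\big).
\end{align*}
At level $\gamma$ this leaves $m_i$ unchanged. It also leaves $f_i(P_i)$ and $u_i$ unchanged as functions of $V$. The pattern is therefore still $A$.

Now consider the new system at level $0$ and let $s\to0$. By Lemma~\ref{lem:basic}(b), $V$ stays bounded, and the tagged client's $P_i$ and $u_i$ tend to $0$. Any limit point of $V$ is thus independent of the tagged queue. Looking at states where that queue is empty, we see that it solves~\eqref{hjb} for the untagged clients with $s=0$. These clients are profitable, because their $m_i$ equals $(2\log2-1)/\gamma$ times their largest original rate. Their limiting $u_i$ are therefore positive. So for small $s$ every backlogged untagged client is strictly preferred to the tagged one.
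\end{proof}

We encode $A$ by setting $\zeta(n)=1$ for $n\in A$, and $\zeta(n)=-n$ for $n\in[0,B]\setminus A$. Let $\zeta_*(n)=\min_{0\le k\le n}\zeta(k)$. For $n\in[1,B]$,
\begin{align}\label{code}
\zeta(n)>\zeta_*(n-1)\ \text{ if }n\in A,\qquad \zeta(n)<\zeta_*(n-1)\ \text{ if }n\notin A.
\end{align}

\begin{lemma}\label{lem:power}
For $\gamma=0$, every $A\subseteq[1,B]$ is the pattern of a two-client system in which the tagged client has one power level and the other has $B+1-|A|$ levels.
\end{lemma}
\begin{proof}
We choose $V$ first and then fit the power levels to it. Tag client 1, and take $\lambda_1=\lambda_2=\mu_1=1$ and $C_1=R_1=R_2=0$. For small $\delta>0$ and $n\in[0,B]$ put
\begin{align*}
v(n)=1+n-\delta\zeta(n),\qquad y(n)=1+n-\delta\zeta_*(n).
\end{align*}
Then $y(0)=v(0)$, and $y(n)=\max\{y(n-1)+1,v(n)\}$ for $n\ge1$. By~\eqref{code}, the first entry is strictly larger if $n\in A$ and strictly smaller otherwise.

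Set $L_1=y(B)+1$ and $g=L_2+1$. Define $V$ through $P_1(n,1)=y(n-1)+1$ and $P_2(n,1)=L_2-q(n)$, with $q$ and $L_2$ to be chosen. At the states $(n,0)$, equation~\eqref{hjb} reads
\begin{align*}
2q(0)-q(1)=1,\qquad 3q(n)-q(n-1)-q(n+1)=y(n)-y(n-1)-1,\quad n\in[1,B],
\end{align*}
where $q(B+1)=q(B)$. This linear system is strictly diagonally dominant. It has a unique solution, which is continuous in $\delta$ and independent of $L_2$.

At $\delta=0$ the differences $r(n)=q(n-1)-q(n)$ satisfy $r(n)=r(n+1)+q(n)$ and $r(B+1)=0$. So $q(0),\dots,q(B)$ and $r(1),\dots,r(B)$ all have the same sign, and it is positive because $q(0)+r(1)=1$. Hence $r(1)>\dots>r(B)>0$. The points $(-q(n),v(n))$, $n\in[0,B]$, thus have increasing abscissae, and their successive chords have positive, strictly increasing slopes. These properties and $q>0$ persist for small $\delta$.

For each $k\in[0,B]\setminus A$, choose a line of slope $\mu_{2k}>0$ that passes through the $k$-th point and strictly below all the others. Give client 2 a level with this rate and with cost $C_{2k}=\mu_{2k}(L_2-q(k))-v(k)$. These costs are positive for large $L_2$. Then $u_2(n,1)=v(n)$ for $n\notin A$, and $u_2(n,1)<v(n)$ for $n\in A$. Since $u_1(n,1)=y(n-1)+1$, we get $M(n,1)=y(n)$, which is~\eqref{hjb} at $(n,1)$. Both clients are profitable, as $m_1=L_1>0$ and $m_2>u_2(0,1)=1$. The pattern is $A$.
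\end{proof}

For single-level clients we use the following form of~\eqref{hjb}. Let $\gamma=0$ and $R_i=C_i=0$. Write $V(x)=\sum_iL_ix_i+E(x)$, up to an additive constant, and $\mu_iL_i=w+\eta_i$. Then $u_i=w-d_i$, where
\begin{align*}
d_i(x)=\mu_i\big(E(x-e_i)-E(x)\big)-\eta_i.
\end{align*}
With $h=g+w-\sum_i\lambda_iL_i$, equation~\eqref{hjb} becomes
\begin{align}\label{deficit}
h+\sum_{i:\,x_i<B_i}\lambda_i\big(E(x)-E(x+e_i)\big)=\min_{i:\,x_i\ge1}d_i(x),
\end{align}
where the right side is $w$ at $x=0$. In the next lemma, slow and overloaded clients take the place of the power levels.

\begin{lemma}\label{lem:many}
For $\gamma=0$, every $A\subseteq[1,B]$ is the pattern of a system of $B+3$ clients with one power level each, whose only costs are loss penalties.
\end{lemma}
\begin{proof}
Label the tagged client $0$, and give it $\lambda_0=\rho>1$ and $\mu_0=1$. Let $H=B+2$. Client $j\in[1,H]$ has $\lambda_j=\epsilon l_j$ and $\mu_j=\epsilon^2$, where $1=l_1=l_2\ge\dots\ge l_H>0$. The numbers $\rho$ and $l_j$, and offsets $c_j$, will be chosen independently of $\epsilon$. Write a state as $(n,Z)$, where $n$ is the tagged queue length and $Z\subseteq[1,H]$ is the set of empty untagged buffers. Put $l(Z)=\sum_{j\in Z}l_j$ and $w=1$.

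\emph{Step 1: Scaling.} Let $\xi$ be a vector of unknowns consisting of $y(n)$ for $n\in[0,B]$, and of $F(Z)$ and $a(n,Z)$ for $Z\ne\emptyset$ and $n\in[1,B]$. Set $a(B+1,Z)=0$ and
\begin{gather*}
E(n,\emptyset)=\frac{\epsilon^{H+1}}{\rho}\sum_{k=n}^{B-1}\big(y(k)-y(B)\big),\qquad
E(n,Z)=\epsilon^{H-|Z|}\Big(\frac{F(Z)}{\epsilon}+\sum_{k=n+1}^Ba(k,Z)\Big),\\
h=\epsilon^{H+1}y(B),\qquad\eta_0=-h/\rho,\qquad\eta_j=\epsilon^H\big(F(\{j\})-\epsilon c_j\big).
\end{gather*}
Below, $O(\epsilon)$ denotes a continuous function of $\xi$ that is of order $\epsilon$ uniformly on bounded sets. For $Z\ne\emptyset$ and $j\notin Z$, substitution gives
\begin{align}\label{lower}
d_0(n,Z)=\epsilon^{H-|Z|}\big(a(n,Z)+O(\epsilon)\big),\qquad d_j(n,Z)=\epsilon^{H-|Z|}\big(F(Z\cup\{j\})+O(\epsilon)\big).
\end{align}
At states with $Z\ne\emptyset$ and $n\ge1$ we replace the minimum in~\eqref{deficit} by $d_0$; this is justified in Step 2. Divide the equations by $\epsilon^{H-|Z|}$ if $Z\neq\emptyset$, and by $\epsilon^{H+1}$ if $Z=\emptyset$. They become
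\begin{align}
\rho\,a(n+1,Z)+l(Z)F(Z)&=a(n,Z)+O(\epsilon),\qquad n\in[1,B],\label{sys1}\\
\rho\,a(1,Z)+l(Z)F(Z)&=\min_{j\notin Z}F(Z\cup\{j\})+O(\epsilon),\label{sys2}\\
y(n)&=\min\Big\{\frac{y(n-1)}{\rho},\ \min_{j\in[1,H]}\Big[c_j+\sum_{k=n+1}^Ba(k,\{j\})\Big]\Big\}+O(\epsilon).\label{sys3}
\end{align}
The minimum in~\eqref{sys2} is $1$ when $Z=[1,H]$. In~\eqref{sys3} the first entry equals $d_0(n,\emptyset)/\epsilon^{H+1}$ and is omitted for $n=0$. The $j$-th bracket equals $d_j(n,\emptyset)/\epsilon^{H+1}$ up to $O(\epsilon)$.

\emph{Step 2: An exact solution for small $\epsilon$.} Replace the $O(\epsilon)$ terms by an arbitrary vector $r$ of constants. We can then solve~\eqref{sys1}--\eqref{sys2} in order of decreasing $|Z|$, and~\eqref{sys3} in order of increasing $n$. The solution $\xi(r)$ is unique and continuous in $r$. With $b(n)=1+\rho+\dots+\rho^{B-n}$, the solution $\xi(0)$ satisfies
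\begin{align}\label{limit}
a(n,Z)=b(n)\,l(Z)F(Z),\qquad b(0)\,l(Z)F(Z)=\min_{j\notin Z}F(Z\cup\{j\}),\qquad F(Z)>0.
\end{align}
Let $r(\epsilon,\xi)$ denote the actual error terms. For small $\epsilon$, the map $\xi\mapsto\xi(r(\epsilon,\xi))$ sends the closed unit ball about $\xi(0)$ into itself. By Brouwer's theorem it has a fixed point, and these fixed points tend to $\xi(0)$ as $\epsilon\to0$.

Since $b(n)<b(0)$ for $n\ge1$, equations~\eqref{lower} and~\eqref{limit} show that, for small $\epsilon$, $d_0$ is indeed the minimum wherever we imposed it. So the fixed point solves~\eqref{deficit} exactly, for the penalties $L_i=(1+\eta_i)/\mu_i>0$. All clients are profitable. It remains to arrange that, at $\xi(0)$, the first entry of~\eqref{sys3} is strictly smaller than the second for $n\in A$, and strictly larger for $n\in[1,B]\setminus A$.

\emph{Step 3: Choice of the rates.} At $\xi(0)$ the $j$-th bracket in~\eqref{sys3} is $c_j+\sigma_j\bar b(n)$, where $\sigma_j=l_jF(\{j\})$ and $\bar b(n)=\sum_{k=n+1}^Bb(k)$. By~\eqref{limit}, $1/F(\{j\})$ is the largest product of the factors $b(0)l(Z)$ along a chain of sets that grows from $\{j\}$ to $[1,H]$ one element at a time. Adding clients in order of decreasing $l$ maximizes every factor. Writing $\Lambda_t=l_1+\dots+l_t$, we get
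\begin{align*}
\frac1{\sigma_j}=b(0)^H\prod_{t=1}^{j-1}(\Lambda_t+l_j)\prod_{t=j+1}^H\Lambda_t,\qquad\text{and so}\qquad
\frac{\sigma_{j+1}}{\sigma_j}=\prod_{t=1}^{j-1}\frac{\Lambda_t+l_j}{\Lambda_t+l_{j+1}}.
\end{align*}
For $j\ge2$ this ratio is $1$ at $l_{j+1}=l_j$. At $l_{j+1}=l_j-1/(2H)$ it is at least $1+1/(4H)$, by its first factor. Choosing $l_3,\dots,l_H\ge1/2$ successively, we can therefore give these ratios any values between $1$ and $1+1/(4H)$.

The function $\kappa(t)=(\rho-1)^2/(\rho^{B+1}-\rho^t)$ is positive and strictly increasing for real $t<B+1$. The ratio $\kappa(B+\frac12)/\kappa(\frac12)$ tends to $1$ as $\rho\to\infty$. Fix $\rho$ so that it is at most $1+1/(4H)$. Then choose the $l_j$ so that, for some $\theta>0$,
\begin{align*}
\sigma_{n+2}=\theta\,\kappa(n+\tfrac12),\qquad n\in[0,B].
\end{align*}

\emph{Step 4: Choice of the offsets.} Consider the points $(\bar b(n),\theta\rho^{-n})$, $n\in[0,B]$. Their abscissae decrease with $n$, and the chord joining points $n-1$ and $n$ has slope $\theta\kappa(n)$. Hence the line of slope $\sigma_{n+2}$ through the $n$-th point lies strictly above all the other points. This remains true when the ordinates are changed to $v(n)=\theta\rho^{-n}(1+\delta\zeta(n))$ with $\delta>0$ small.

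Put $c_{n+2}=v(n)-\sigma_{n+2}\bar b(n)$, and take $c_1$ large. Then the inner minimum in~\eqref{sys3} is $v(n)$, and so $y(n)=\theta\rho^{-n}(1+\delta\zeta_*(n))$. By~\eqref{code}, $y(n-1)/\rho<v(n)$ for $n\in A$, and $y(n-1)/\rho>v(n)$ for $n\in[1,B]\setminus A$, as required.
\end{proof}

\begin{theorem}[Every Pattern Occurs]\label{th:any}
Let $\gamma\ge0$, $B\ge1$ and $A\subseteq[1,B]$. There is a system of each of the following kinds that has pattern $A$ at risk level $\gamma$:
\begin{itemize}
\item[(a)] two clients, with $1$ and $B+1-|A|$ power levels;
\item[(b)] $B+3$ clients, with one power level each.
\end{itemize}
If $\gamma>0$, the system can be chosen so that all its risk-neutral optimal stationary policies are threshold policies.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:power} and~\ref{lem:many} with Lemma~\ref{lem:transfer}. A policy that serves the tagged client exactly when it alone is backlogged is a threshold policy, because the other buffers have size one.
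\end{proof}

To locate the exact point at which the threshold structure is lost, we need one smaller example.

\begin{lemma}\label{lem:three}
For $\gamma=0$, there is a system of three single-level clients with buffer sizes $(2,1,1)$ that has pattern $\{1\}$.
\end{lemma}
\begin{proof}
Tag client 1. Take $\lambda=(28,1,4)$, $\mu_i=1$, $R_i=C_i=0$ and $L_i=w+\eta_i$, with $w=105474580$ and $\eta=(94,3580,-1229)$. The following table gives a function $E$ and the resulting $d_i$.
\begin{center}
\begin{tabular}{c|r|rrr}
$x$ & $E(x)$ & $d_1(x)$ & $d_2(x)$ & $d_3(x)$\\\hline
$(2,1,1)$ & 0 & 32 & \textbf{0} & 1968\\
$(1,1,1)$ & 126 & \textbf{3528} & 3548 & 4892\\
$(0,1,1)$ & 3748 & & 110020 & \textbf{101416}\\
$(2,0,1)$ & 3580 & \textbf{3580} & & 19546\\
$(1,0,1)$ & 7254 & \textbf{110000} & & 110392\\
$(0,0,1)$ & 117348 & & & \textbf{3196232}\\
$(2,1,0)$ & 739 & \textbf{2956} & 17578 & \\
$(1,1,0)$ & 3789 & \textbf{100052} & 109048 & \\
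$(0,1,0)$ & 103935 & & \textbf{3204836} & \\
$(2,0,0)$ & 21897 & \textbf{94426} & & \\
$(1,0,0)$ & 116417 & \textbf{3195840} & & \\
$(0,0,0)$ & 3312351 & & &
\end{tabular}
\end{center}
With $h=0$, the left side of~\eqref{deficit} equals the bold entry in each of the first eleven rows, and equals $w$ in the last row. So~\eqref{deficit} holds exactly. Client 1 is the unique minimizer at $(1,1,1)$, and client 2 is the unique minimizer at $(2,1,1)$.
\end{proof}

\begin{theorem}[Range of the Threshold Structure]\label{th:class}
Fix $\gamma\ge0$, the number of clients $N$, and the numbers of power levels $K_1,\dots,K_N$. In the model of Section~\ref{sec:model}, an optimal threshold policy exists for all buffer sizes, rates and costs if and only if $N=1$, or $N=2$ and $K_1=K_2=1$.
\end{theorem}
\begin{proof}
Sufficiency was shown at the end of Section~\ref{sec:model} and in Theorem~\ref{th:two}.

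For necessity, note that a system with $B=2$ and pattern $\{1\}$ has no optimal threshold policy. Theorem~\ref{th:any}(a) provides such a system with two clients that have one and two levels. Lemmas~\ref{lem:three} and~\ref{lem:transfer} provide one with three single-level clients. Every remaining case is obtained from these by relabeling and by adding levels or clients. Give the added levels costs so large that they never attain $G_i$, and give the added clients $m_i<0$. By Section~\ref{sec:model}, every optimal stationary policy still shows the pattern $\{1\}$ when the added buffers are full.
\end{proof}

\section{Conclusion and Future Works}\label{sec:end}
For finite-buffer exponential queues without holding costs, we have found exactly how many clients and power levels a shared channel can have while threshold policies remain optimal for all parameters. Two single-level clients have this property at every $\gamma\ge0$, although for $\gamma>0$ their switching curve need not respond monotonically to the transmission cost. No larger system with at least two clients has it, and with enough clients or levels every pattern of transmissions occurs.

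Our counterexamples hold on open sets of parameters, but they are finely tuned. They show that threshold policies are not optimal, and say nothing about how large the resulting loss can be. Bounding that loss is a natural next problem. We also leave open whether Theorem~\ref{th:two} extends to a channel modulated by a Markov jammer, and whether the threshold structure holds for any number of clients that differ only in their arrival rates and buffer sizes.

\begin{thebibliography}{14}
\bibitem{sgm} R.~Singh, X.~Guo, and E.~Modiano, ``Risk-sensitive optimal control of queues,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2017. arXiv:1708.08178.
\bibitem{hm} R.~A. Howard and J.~E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, vol.~18, no.~7, pp. 356--369, 1972.
\bibitem{bb} A.~Biswas and V.~S. Borkar, ``Ergodic risk-sensitive control: A survey,'' arXiv:2301.00224, 2023.
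\bibitem{ads} R.~Atar, P.~Dupuis, and A.~Shwartz, ``An escape time criterion for queueing networks: Asymptotic risk-sensitive control via differential games,'' \emph{Mathematics of Operations Research}, vol.~28, no.~4, 2003.
\bibitem{ags} R.~Atar, A.~Goswami, and A.~Shwartz, ``On the risk-sensitive cost for a Markovian multiclass queue with priority,'' \emph{Electronic Communications in Probability}, vol.~19, no.~11, pp. 1--13, 2014.
\bibitem{rvw} Z.~Rosberg, P.~Varaiya, and J.~Walrand, ``Optimal control of service in tandem queues,'' \emph{IEEE Transactions on Automatic Control}, vol.~27, no.~3, pp. 600--610, 1982.
\bibitem{hajek} B.~Hajek, ``Optimal control of two interacting service stations,'' \emph{IEEE Transactions on Automatic Control}, vol.~29, no.~6, pp. 491--499, 1984.
\bibitem{lk} W.~Lin and P.~R. Kumar, ``Optimal control of a queueing system with two heterogeneous servers,'' \emph{IEEE Transactions on Automatic Control}, vol.~29, no.~8, pp. 696--703, 1984.
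\bibitem{koole} G.~Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Foundations and Trends in Stochastic Systems}, vol.~1, no.~1, 2006.
\bibitem{kvo} E.~Kim and M.~P. Van~Oyen, ``Beyond the $c\mu$ rule: Dynamic scheduling of a two-class loss queue,'' \emph{Mathematical Methods of Operations Research}, vol.~48, no.~1, pp. 17--36, 1998.
\bibitem{nm} J.~Ni\~no-Mora, ``Marginal productivity index policies for scheduling a multiclass delay-/loss-sensitive queue,'' \emph{Queueing Systems}, vol.~54, 2006.
\bibitem{as} R.~Atar and M.~Shifrin, ``An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic,'' \emph{Stochastic Systems}, vol.~4, no.~2, pp. 556--603, 2014.
\bibitem{tutte} W.~T. Tutte, ``How to draw a graph,'' \emph{Proceedings of the London Mathematical Society}, vol.~13, pp. 743--767, 1963.
\bibitem{cm} M.~G. Crandall and A.~Majda, ``Monotone difference approximations for scalar conservation laws,'' \emph{Mathematics of Computation}, vol.~34, pp. 1--21, 1980.
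\end{thebibliography}
\end{document}
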